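\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tau}{\mathcal{T}}
\newcommand{\hR}{\widehat{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Generalized Translation and Scale Invariant Regret Bound for Adversarial Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the bandit algorithm of Gokcesu and Gokcesu, which competes against a generic class of arm sequences without knowing the location or the scale of the losses. We give a short, self-contained proof of its expected regret bound. A single induction on the normalized weight of the competitor replaces the cumulative potential analysis and the separate summations of its error terms. The bias caused by subtracting the smallest observed loss is paid for by the decrements of that same minimum, which telescope. The algorithm, its parameters and the complexity measure are unchanged. The resulting bound holds for every horizon and has slightly smaller constants than the original.
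\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Preliminaries}
In the multi-armed bandit problem, a learner repeatedly chooses one of $M$ arms and sees the loss of that arm only. In the adversarial version \cite{exp3}, the losses follow no statistical model. The learner is judged by its regret, the amount by which its total loss over $T$ rounds exceeds that of a competitor.

\subsection{Adversarial Bandits with General Competitions}
The competitor need not be a fixed arm. Switching sequences can be tracked by sharing weight among the arms \cite{share,exp3}, and richer classes can be described by a Markov prior on hidden states \cite{koolen}. The regret then depends on a complexity $W_T$, which is essentially the code length of the competitor under the prior. Classical bandit algorithms of this kind are tuned to a known loss range.

\subsection{Translation and Scale Invariant Regret Bounds}
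With full feedback, the second order bounds of \cite{cms} remove the need to know the range, and the work in \cite{gg20} carries such bounds over to general competitions. With bandit feedback, adaptation to an unknown range or scale is obtained in \cite{hadiji,chen}, where the competitor is a fixed arm.

Gokcesu and Gokcesu \cite{gg21} treat bandit feedback and general competitions together. For losses in an unknown interval of length $D$ and a parameter $\gamma>0$, their main result \cite[Theorem~2]{gg21} bounds the expected regret by
\begin{align}
D\sqrt{MT}\left(3+\sqrt{3}+\sqrt{3}\,\frac{W_T}{\gamma}+\sqrt{2}\,\gamma\right).\label{eq:old}
\end{align}
Its proof passes through seven lemmas, three corollaries and an intermediate theorem. Most of the work is in two places. The first is a potential inequality imported from \cite{gg20}, where it takes five more lemmas. It compares log-partition functions at consecutive learning rates and leaves two error sums to be estimated. The second is the bias of the loss estimates, which is bounded by unrolling a recursion for the expected running minimum and rearranging a double sum.

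The later work \cite{gg22} reuses both arguments, and \cite{gg23} derives the potential inequality again along the same route. The weight update also appears in \cite[Section~7.3]{cgls}, for fixed share with bounded losses and full feedback. We know of no shorter proof of \eqref{eq:old} in the literature.

\subsection{Contributions and Organization}
We prove \eqref{eq:old}, with each $\sqrt{3}$ lowered to $\sqrt{2}$, from two observations.

First, each update multiplies the log-weight of the competitor by the ratio $r$ of consecutive learning rates. We show that all errors of the round together are at most $(1-r)c$, where $c=\gamma+\gamma^2$. A deficit of $c$ thus becomes at most $rc+(1-r)c=c$. No error accumulates, and there are no sums to estimate.

Second, the estimated regret would be unbiased if the losses were centered at the previous minimum rather than the current one. The difference is a bounded multiple of the decrement of the minimum, so the distribution of that minimum never has to be studied.

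The tools have earlier sources. Induction on a log-weight, combined with an affine upper bound on the power in the update, is used by Gaillard, Stoltz and van Erven \cite{gsv} and by Wintenberger \cite{boa}. There, the cost of the affine bound builds up in the total weight, whereas we normalize in every round and let the power discount it. Charging second moments to the change of the learning rate is the self-confident technique of \cite{acg}. Telescoping a clipping error against a running extremum is an idea of Cutkosky \cite{cutkosky}. A split of the bandit regret into exploration, clipping and estimated regret appears in \cite{chen}, where the clipping term is bounded by a dyadic waiting time argument. Our contribution is the short proof built from these ideas, which invokes no result of the cited works.

Section~\ref{sec:problem} fixes the setting and Section~\ref{sec:method} recalls the algorithm. Section~\ref{sec:regret} contains the whole proof, and Section~\ref{sec:conc} collects its consequences.

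\section{Problem Description}\label{sec:problem}
In round $t=1,\ldots,T$, the learner draws $i_t\in\{1,\ldots,M\}$ from a distribution $q_t=[q_{t,1},\ldots,q_{t,M}]$ and observes $l_{t,i_t}$. All losses $l_{t,m}$ lie in a fixed interval $[B,A]$ that the learner does not know, and $D\triangleq A-B$. The losses of round $t$ are set before $i_t$ is drawn, and they may depend on the earlier draws.

A competition is a deterministic arm sequence $S_T=[s_1,\ldots,s_T]$. The regret against it is
\begin{align}
R_{S_T}\triangleq\sum_{t=1}^T\left(l_{t,i_t}-l_{t,s_t}\right).
\end{align}

\section{The Algorithm}\label{sec:method}

\subsection{Equivalence Classes and Arm Probabilities}
The algorithm of \cite{gg21} groups the competitions of round $t$ into a finite set $\Omega_t$ of classes. A class $\lambda$ recommends the arm $\lambda(1)$ and carries a transition distribution $\Tau(\cdot|\lambda)$ on $\Omega_{t+1}$. As in \cite{gg20}, there is a single initial class, $\Omega_0=\{\lambda_0\}$. A competition is represented by a path $\Lambda_T=\{\lambda_t\}_{t=1}^T$ with $\lambda_t\in\Omega_t$ and $\lambda_t(1)=s_t$.

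Let $\pi_t$ be the normalized class weights, starting from $\pi_1=\Tau(\cdot|\lambda_0)$. For a mixture coefficient $\epsilon_t$, the arm probabilities are
\begin{align}
p_{t,m}=\sum_{\lambda(1)=m}\pi_t(\lambda),\quad
q_{t,m}=(1-\epsilon_t)p_{t,m}+\frac{\epsilon_t}{M}.\label{eq:q}
\end{align}

\subsection{The Weight Update}
Given performance measures $\phi_{t,m}$ and learning rates $\eta_t$, the algorithm multiplies each weight by $e^{-\eta_{t-1}\phi_{t,\lambda(1)}}$, raises the result to the power $r_t=\eta_t/\eta_{t-1}$, and applies $\Tau$. This map is homogeneous in the weights, so normalizing them does not affect the arm probabilities. It therefore reads
\begin{align}
\pi_{t+1}(\lambda')&=\frac{1}{Z_t}\sum_{\lambda\in\Omega_t}\Tau(\lambda'|\lambda)\,\pi_t(\lambda)^{r_t}e^{-\eta_t\phi_{t,\lambda(1)}},\label{eq:update}\\
Z_t&=\sum_{\lambda\in\Omega_t}\pi_t(\lambda)^{r_t}e^{-\eta_t\phi_{t,\lambda(1)}}.\nonumber
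\end{align}
Algorithm~\ref{alg:main} lists the steps.

\begin{algorithm}[!t]
\caption{The Algorithm of \cite{gg21} in Normalized Form}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\pi_1=\Tau(\cdot|\lambda_0)$
\FOR{$t=1$ \TO $T$}
\STATE Form $p_t$ and $q_t$ by \eqref{eq:q} and \eqref{eq:eps}
\STATE Draw $i_t\sim q_t$ and observe $l_{t,i_t}$
\STATE Form $\phi_t$ and $\eta_t$ by \eqref{eq:phi} and \eqref{eq:eta}
\STATE Form $\pi_{t+1}$ by \eqref{eq:update}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Parameters and Regret Analysis}\label{sec:regret}

\subsection{Notations and Definitions}
Fix a competition $S_T$ and its path $\Lambda_T$.
\begin{enumerate}
\item $\psi_t\triangleq\min_{u\le t}l_{u,i_u}$ is the smallest observed loss. For the analysis only, $\psi_0\triangleq A$.
\item $\mu_t\triangleq\sum_m p_{t,m}\phi_{t,m}$ and $v_t\triangleq\sum_m p_{t,m}\phi_{t,m}^2$.
\item $V_t\triangleq\sum_{u\le t}v_u$.
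\item $D_t\triangleq\max_{u\le t}(\max_m\phi_{u,m}-\min_m\phi_{u,m})$.
\item $\sigma_t\triangleq\sqrt{V_t+D_t^2}$, with $\sigma_0\triangleq0$.
\item $\hR_t\triangleq\sum_{u\le t}(\mu_u-\phi_{u,s_u})$ is the estimated regret.
\item $N\triangleq\max_{0\le t<T}|\Omega_t|$ and $\Tau(\Lambda_t)\triangleq\prod_{u=1}^t\Tau(\lambda_u|\lambda_{u-1})$.
\item $W_T\triangleq\log N-\log\Tau(\Lambda_T)$ is the complexity used in \cite{gg21}. We assume $\Tau(\Lambda_T)>0$, since the bounds are otherwise infinite.
\item $K\triangleq\sqrt{MT}$.
\end{enumerate}

\subsection{The Parameters}
The choices of \cite{gg21} are
\begin{align}
\epsilon_t&=\min\big(1/2,\sqrt{M/t}\big),\label{eq:eps}\\
\phi_{t,m}&=\mathbf{1}\{m=i_t\}\,\frac{l_{t,m}-\psi_t}{q_{t,m}}\ \ge0,\label{eq:phi}\\
\eta_t&=\gamma/\sigma_t.\label{eq:eta}
\end{align}
Since $\phi_1=0$, the first rounds require a convention, which \cite{gg21} leaves implicit. While $\sigma_t=0$, we have $\phi_t=0$ and read $\eta_t\phi_{t,m}$ as $0$. While $\sigma_{t-1}=0$, the ratio $r_t$ is undefined, and we allow \emph{any} $r_t\in[0,1]$, with $0^0$ read as either $0$ or $1$. In all later rounds, $r_t=\sigma_{t-1}/\sigma_t\in(0,1]$.

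\subsection{Performance Analysis}
The first lemma holds for every outcome of the draws. Apart from $\phi_{t,m}\ge0$, it uses only
\begin{align}
\mu_t^2\le v_t\le\sigma_t^2-\sigma_{t-1}^2,\label{eq:scale}
\end{align}
which follows from Jensen's inequality and $D_t\ge D_{t-1}$. In particular, $\eta_t\mu_t\le\gamma$ whenever $\sigma_t>0$.

\begin{lemma}\label{lem:induction}
Algorithm~\ref{alg:main} satisfies
\begin{align*}
\hR_{T-1}\le\left(1+\frac{W_T}{\gamma}+\gamma\right)\sigma_{T-1}.
\end{align*}
\begin{proof}
We follow the rescaled weight of the competitor,
\begin{align*}
y_t\triangleq\frac{N\pi_t(\lambda_t)}{\Tau(\Lambda_t)},\qquad y_1=N\ge1,\qquad y_T\le e^{W_T}.
\end{align*}
Let $t<T$. Apply Bernoulli's inequality $x^{r_t}\le1-r_t+r_tx$ to each $x=N\pi_t(\lambda)$. Since $|\Omega_t|\le N$ and $\phi_{t,m}\ge0$,
\begin{align*}
N^{r_t-1}Z_t\le G_t\triangleq1-r_t+r_t\sum_mp_{t,m}e^{-\eta_t\phi_{t,m}}\le1.
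\end{align*}
Keeping only the term $\lambda=\lambda_t$ in \eqref{eq:update} and using $\Tau(\Lambda_t)\le\Tau(\Lambda_t)^{r_t}$, we obtain
\begin{align}
\log y_{t+1}\ge r_t\log y_t-\eta_t\phi_{t,s_t}-\log G_t.\label{eq:step}
\end{align}
With $c\triangleq\gamma+\gamma^2$, we claim that for every $t<T$ with $\sigma_t>0$,
\begin{align}
\log y_{t+1}\ge\eta_t\hR_t-c.\label{eq:inv}
\end{align}

As long as $\sigma_t=0$, we have $\mu_t=0$, so $\hR_t\le0$, and \eqref{eq:step} keeps $y_{t+1}\ge1$. In the first round with $\sigma_t>0$, \eqref{eq:step} therefore gives $\log y_{t+1}\ge-\eta_t\phi_{t,s_t}\ge\eta_t\hR_t-\gamma$, which starts the induction.

In every later round, \eqref{eq:scale} gives
\begin{align}
\tfrac12\eta_t^2v_t\le\tfrac12\gamma^2(1-r_t^2)\le\gamma^2(1-r_t).\label{eq:var}
\end{align}
From $\log G_t\le G_t-1$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\begin{align*}
\log G_t&\le-\eta_t\mu_t+(1-r_t)\eta_t\mu_t+\tfrac12\eta_t^2v_t\\
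&\le-\eta_t\mu_t+(1-r_t)c.
\end{align*}
We insert this and the induction hypothesis into \eqref{eq:step}. Since $r_t\eta_{t-1}=\eta_t$,
\begin{align*}
\log y_{t+1}&\ge\eta_t\hR_{t-1}-r_tc+\eta_t(\mu_t-\phi_{t,s_t})-(1-r_t)c\\
&=\eta_t\hR_t-c,
\end{align*}
which proves \eqref{eq:inv}.

If $\sigma_{T-1}>0$, then \eqref{eq:inv} yields $\eta_{T-1}\hR_{T-1}\le W_T+c$, which is the lemma. Otherwise, $\hR_{T-1}\le0$.
\end{proof}
\end{lemma}

\subsection{Bias of the Performance Measures}
The next two lemmas assume $T\ge4M$. In that case, \eqref{eq:q} and \eqref{eq:eps} give $q_{t,m}\ge\epsilon_T/M=1/K$ for all $t\le T$.

\begin{lemma}\label{lem:bias}
If $T\ge4M$, then for every $t\le T$,
\begin{align*}
\E[l_{t,i_t}-l_{t,s_t}]\le\epsilon_tD+\E[\mu_t-\phi_{t,s_t}+K(\psi_{t-1}-\psi_t)].
\end{align*}
\begin{proof}
Let $\E_t$ be the expectation over $i_t$, given the past and the losses of round $t$. Put
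\begin{align*}
g_t\triangleq\frac{p_{t,i_t}-\mathbf{1}\{i_t=s_t\}}{q_{t,i_t}}\ge-K.
\end{align*}
By \eqref{eq:q}, and because $\psi_{t-1}$ does not depend on $i_t$,
\begin{align*}
\E_t[l_{t,i_t}-l_{t,s_t}]-\epsilon_tD&\le\sum_mp_{t,m}l_{t,m}-l_{t,s_t}\\
&=\E_t[g_t(l_{t,i_t}-\psi_{t-1})].
\end{align*}
The last integrand is the sum of $g_t(l_{t,i_t}-\psi_t)=\mu_t-\phi_{t,s_t}$ and $-g_t(\psi_{t-1}-\psi_t)\le K(\psi_{t-1}-\psi_t)$.
\end{proof}
\end{lemma}

\subsection{Size of the Learning Rates}

\begin{lemma}\label{lem:scale}
If $T\ge4M$, then $\E[\sigma_T]\le\sqrt2\,KD$.
\begin{proof}
Since $q_{t,m}$ lies between $p_{t,m}$ and $1/M$, we have $(p_{t,m}-q_{t,m})/q_{t,m}\le M(p_{t,m}-q_{t,m})$. Summing over $m$ gives $\sum_mp_{t,m}/q_{t,m}\le M$. Hence, by \eqref{eq:phi},
\begin{align*}
\E_t[v_t]\le D^2\sum_m\frac{p_{t,m}}{q_{t,m}}\le MD^2,
\end{align*}
and $\E[V_T]\le K^2D^2$. Also $D_T\le KD$, because $0\le\phi_{t,m}\le KD$. Thus $\E[\sigma_T]^2\le\E[\sigma_T^2]\le2K^2D^2$.
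\end{proof}
\end{lemma}

\subsection{Expected Regret Bound}

\begin{theorem}\label{thm:main}
For every $T\ge1$, every $\gamma>0$ and every competition $S_T$ with path $\Lambda_T$, Algorithm~\ref{alg:main} satisfies
\begin{align*}
\E[R_{S_T}]\le D\sqrt{MT}\left(3+\sqrt2+\sqrt2\,\frac{W_T}{\gamma}+\sqrt2\,\gamma\right).
\end{align*}
In particular, the expected regret is at most \eqref{eq:old}.
\begin{proof}
If $T<4M$, then $R_{S_T}\le TD\le2KD$. Otherwise, we bound the regret of the last round by $D$ and sum Lemma~\ref{lem:bias} over $t<T$. The decrements add up to $\psi_0-\psi_{T-1}\le D$, so
\begin{align*}
\E[R_{S_T}]\le D\Big(1+\sum_{t<T}\epsilon_t\Big)+KD+\E[\hR_{T-1}].
\end{align*}
The first term is at most $2KD$, because $\sum_{t\le T}t^{-1/2}\le2\sqrt T-1$. By Lemmas~\ref{lem:induction} and~\ref{lem:scale} and $\sigma_{T-1}\le\sigma_T$, the last term is at most $\sqrt2\,KD(1+W_T/\gamma+\gamma)$.
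\end{proof}
\end{theorem}

\section{Discussions and Conclusion}\label{sec:conc}

\begin{corollary}
Let $W>0$ and $\gamma=\sqrt W$. Every competition with $W_T\le W$ has
\begin{align*}
\E[R_{S_T}]\le D\sqrt{MT}\big(5+3\sqrt W\big).
\end{align*}
\begin{proof}
Use Theorem~\ref{thm:main} with $3+\sqrt2\le5$ and $2\sqrt2\le3$.
\end{proof}
\end{corollary}

\begin{remark}
Replacing every loss $l$ by $\alpha l+\beta$, with $\alpha>0$, multiplies $\phi_t$ and $\sigma_t$ by $\alpha$. For a fixed convention in the first rounds, $r_t$ and $\eta_t\phi_t$ are unchanged, and so is the distribution of the selections. Both sides of Theorem~\ref{thm:main} are multiplied by $\alpha$.
\end{remark}

\begin{remark}
The proof shows that the term $D_t$ in the learning rate can be dropped. The choice $\sigma_t=\sqrt{V_t}$, with $\eta_t\phi_t$ still read as $0$ while $\sigma_t=0$, satisfies \eqref{eq:scale} and has $\E[\sigma_T]\le KD$. This variant therefore has expected regret at most $D\sqrt{MT}(4+W_T/\gamma+\gamma)$.
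\end{remark}

\begin{remark}
Although we did not need it, the same induction recovers the intermediate bound \cite[Theorem~1]{gg21},
\begin{align*}
\hR_T\le(1+W_T/\gamma)\sigma_T+\gamma\sqrt{V_T}.
\end{align*}
\begin{proof}
Set $y_{T+1}\triangleq e^{W_T}\ge1$. Then \eqref{eq:step} holds for $t=T$ as well, because $y_T=e^{W_T}\pi_T(\lambda_T)$ and Bernoulli's inequality gives $\pi_T(\lambda_T)^{r_T}e^{-\eta_T\phi_{T,s_T}}\le G_T$. Since $\sqrt{V_t}+\sqrt{V_{t-1}}\le2\sigma_t$, we may replace \eqref{eq:var} by
\begin{align*}
\tfrac12\eta_t^2v_t\le\eta_t\gamma\big(\sqrt{V_t}-\sqrt{V_{t-1}}\big).
\end{align*}
The induction now proves \eqref{eq:inv} for $t\le T$, with $\hR_t-\gamma\sqrt{V_t}$ in place of $\hR_t$ and $\gamma$ in place of $c$. If $\sigma_T>0$, take $t=T$. Otherwise, $\hR_T\le0$.
\end{proof}
\end{remark}

To summarize, the regret bound of \cite{gg21} follows from the invariant \eqref{eq:inv}, the monotonicity of the running minimum and one second moment estimate. The argument covers every competition class that the original theorem covers.

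\end{document}
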